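\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\Mob}{Mob}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Layers of the Bell state phenomenon]{Graphical calculus in operator norm and the layers of the Bell state phenomenon}
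\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random matrices given by fixed diagrams in the graphical calculus of Collins and Nechita. The boxes are Haar unitaries or complex Gaussian tensors, which may be repeated and conjugated. All large legs have the same dimension $n$, and deterministic boxes involve only legs of fixed dimension.

The norm of any nonzero linear combination of such diagrams, divided by a suitable power of $n$, converges in distribution to a positive limit. This limit is the norm of an explicit operator built from minimal cuts.

For self-adjoint combinations whose limit operator is deterministic, we also locate and count the outliers. The limiting spectrum splits into finitely many layers. Near a point of layer $c$ there are of the order of $n^c$ eigenvalues, and their distribution converges almost surely to a measure given by a sum over diagrams.
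\end{abstract}

\maketitle

\section{Introduction, results \& plan}

The moments of a random matrix describe most of its eigenvalues, whereas quantum information theory often depends on a few exceptional ones. The counterexamples to additivity of Hayden--Winter \cite{HW} and Hastings \cite{H09} rest on one large eigenvalue, which appears when a Bell state is sent through a random channel and its conjugate. Collins and Nechita \cite{CN} named this the \emph{Bell state phenomenon}. They introduced a graphical calculus for the expectation of any diagram made of Haar unitaries, and used it to find the limit of this eigenvalue.

Their matrix has bounded rank, so fixed moments determine its whole spectrum. This fails for a general diagram. It is natural to ask whether the calculus still determines the extreme eigenvalues, and what form the Bell state phenomenon takes in general: where are the exceptional eigenvalues, and how many are there?

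We answer these questions in the following setting. The diagrams are fixed. They are made of Haar unitaries and complex Gaussian tensors, with arbitrary repetitions, conjugations and wirings. Each leg has dimension $n\to\infty$ or a fixed dimension, and deterministic boxes have only legs of the second kind. Let $Z_n$ be a nonzero linear combination of such diagrams, with coefficients rational in $\sqrt n$.
\begin{enumerate}
\item There is a half-integer $\alpha$ such that $n^{-\alpha}\|Z_n\|$ converges in distribution to the norm of an almost surely nonzero operator $P_\infty$, acting on a Hilbert space spanned by diagrams (Theorems \ref{thm:strong} and \ref{thm:all}). This operator is a polynomial in finitely many Gaussian variables. It is deterministic if $n^{-\alpha}\|Z_n\|$ is bounded by a constant.
\item Suppose that $Z_n$ is self-adjoint, has $a$ large input legs, and that $P_\infty$ is deterministic. Then the spectrum of $P_\infty$ is a disjoint union of layers indexed by $c=0,\dots,a$. For continuous $f$ supported away from the layers above $c$, almost surely,
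\[
n^{-c}\Tr f(n^{-\alpha}Z_n)\longrightarrow \frac1{c!}\sum_L\langle L,f(P_\infty)L\rangle .
\]
Here $L$ runs over an orthonormal basis of diagrams with $c$ inputs whose only minimal cut is at the inputs. The resulting measure has full support in layer $c$ (Theorem \ref{thm:layers}).
\end{enumerate}
Layer $a$ is the bulk, which is what normalized moments see. Layer $0$ consists of outliers of finite multiplicity. The layers in between contain unboundedly many eigenvalues, but a vanishing proportion of them.

Norm convergence was known for polynomials in independent matrices, for several tensor product models, and for networks of independent Gaussian tensors; see Section \ref{sec:comments}. We know of no earlier version of (1) for general diagrams, nor of the counting law (2).

Section \ref{sec:background} recalls two standard estimates. Section \ref{sec:model} defines the diagrams and their limit operators. In Section \ref{sec:expansion} we carry out the graphical expansion uniformly in the degree, and in Section \ref{sec:norms} we deduce the convergence of norms. Section \ref{sec:bell} treats the layers and returns to random quantum channels.

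\section{Background on Weingarten calculus and Bell states}\label{sec:background}

\subsection{Weingarten calculus}
Let $V=\C^n$. We fix a finite family of independent random tensors, each of one of two kinds:
\begin{itemize}
\item $\sqrt N\,U$, where $U$ is a Haar unitary on $\C^k\otimes V^{\otimes r}$ and $N=kn^r$;
\item a tensor in $V^{\otimes r}$ with independent standard complex Gaussian entries.
\end{itemize}
The integers $k,r\geq1$ may depend on the tensor, but not on $n$. The joint law for different values of $n$ is arbitrary.

A \emph{box} is a copy of one of these tensors or of its entrywise conjugate, and this choice is its \emph{type}. As in \cite{CN}, legs of dimension $n$ are \emph{round} and legs of dimension $k$ are \emph{square}. A Haar box has two \emph{parts}, its row and its column, each with $r$ numbered round legs and one square leg. A Gaussian box has one part. Two parts are \emph{dual} if they are corresponding parts of boxes of conjugate types.

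A \emph{pairing} of a set of boxes is a perfect matching of their parts into dual pairs. It arranges the Haar boxes in cycles of even length. By the formulas of Wick and Weingarten \cite{CS}, the expectation of the tensor product of the boxes is
\begin{equation}\label{eq:wg}
\sum_{\pi}w(\pi)\,\delta_\pi ,
\end{equation}
where $\delta_\pi$ identifies the indices of the parts matched by the pairing $\pi$. The weight $w(\pi)$ has one factor $N^q\Wg(N,\sigma)$ for each unitary. Here $q$ is the number of its unconjugated copies, and $\sigma\in\mathcal S_q$ has an $i$-cycle for each cycle of $2i$ boxes.

Write $|\sigma|=\sum(i-1)$ and $\Mob(\sigma)=\prod(-1)^{i-1}\mathrm{Cat}_{i-1}$, where $i$ runs over the cycle lengths of $\sigma$. Thus $|\Mob(\sigma)|\leq4^{|\sigma|}$.

\begin{theorem}[Collins--Matsumoto \cite{CMt}]\label{thm:CM}
If $\sigma\in\mathcal S_q$ and $N>\sqrt6\,q^{7/4}$, then
\[
1\leq\frac{N^{q+|\sigma|}\Wg(N,\sigma)}{\Mob(\sigma)}\leq\frac1{1-6q^{7/2}/N^2}.
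\]
\end{theorem}

\subsection{Products of Bell states}
A perfect matching of $2M$ points defines a unit vector of $V^{\otimes2M}$, with the Bell state $n^{-1/2}\sum_ie_i\otimes e_i$ on each pair. The next estimate is well known; compare \cite{Harrow}.

\begin{lemma}\label{lem:gram}
The Gram matrix of these vectors is within $e^{M^2/n}-1$ of the identity in operator norm.
\end{lemma}

\begin{proof}
The entry of two matchings forming $l$ loops is $n^{l-M}$. Removing one pair at a time shows that every row sum is $\prod_{j<M}(1+2j/n)$. The matrix is symmetric and nonnegative, with ones on the diagonal, so the Schur test gives the bound.
\end{proof}

\section{Graphical model and limit operators}\label{sec:model}

\subsection{Diagrams and Wick products}
A \emph{wiring} from $a$ to $b$ consists of finitely many boxes, $a$ numbered inputs and $b$ numbered outputs, together with a perfect matching of the round legs, inputs and outputs into \emph{wires}. A \emph{diagram} $D:a\to b$ is a wiring with a \emph{label}, that is, a deterministic tensor, independent of $n$, with one index for each square leg. It is \emph{basic} if its label is a standard basis tensor.

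Contracting the boxes along the wires and against the label gives the \emph{value} $D(n):V^{\otimes a}\to V^{\otimes b}$. Any two round legs may be wired, so transposes, partial transposes and partial traces are all included. Free square legs will appear as matrix coefficients.

The \emph{degree} of $D$ is its number of boxes, and $e(D)$ is its number of wires. The adjoint $D^*$ exchanges inputs with outputs and conjugates the types and the label. A wiring is \emph{open} if every box is connected to an input or an output. Since legs are numbered, an open wiring has no nontrivial automorphism.

Two dual parts of Haar boxes are \emph{joined} if their round legs are wired to each other in order. They form a \emph{cancelling pair} if, in addition, the label has a Bell state on their two square legs as a tensor factor. Unitarity then removes both boxes from the value. A diagram is \emph{reduced} if, for every joined pair, contracting the two square indices of the label gives zero. For a given wiring, the reduced labels are those orthogonal to all labels with a cancelling pair.

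The \emph{Wick product} $\wick D$ is $D(n)$ minus its entrywise orthogonal projection, in $L^2$, onto the polynomials of degree less than $\deg D$ in the entries of the boxes of all types.

\subsection{Cuts}
For a set $S$ of boxes, let $\partial S$ be the set of wires with exactly one end in $S\cup\{\text{outputs}\}$. Put
\[
\kappa(D)=\min_S|\partial S|,\qquad \widehat D=n^{-(e(D)-\kappa(D))/2}\,\wick D .
\]
We define $\partial S$ in the same way for a set $S$ of parts. A Haar box is then \emph{split} if exactly one of its parts is in $S$, and we set
\[
\cut(S)=|\partial S|+\sum_{\text{split boxes}}r .
\]
Moving either part of a split box to the side of the other does not increase $\cut(S)$. The minimum of $\cut$ is therefore $\kappa(D)$.

A \emph{resolution} $\rho$ of a basic diagram $D$ consists of a set $S$ of parts with $\cut(S)=\kappa(D)$ and a perfect matching of its split boxes. Each box whose row is in $S$ must be matched with a box of the same type whose column is in $S$. Exchange the columns of the two boxes in each pair, along with their wires and square indices. Then $S$ becomes a set of boxes, and cutting along $\partial S$ writes the new diagram as a composition $L_\rho\circ R_\rho^*$. We put $\varepsilon_\rho=\prod(-1/k)$, with one factor for each pair.

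A diagram $L:c\to b$ is \emph{tight} if it is open and $\kappa(L)=c$. By Menger's theorem it then contains $c$ wire-disjoint paths from its inputs to its outputs. In particular, no wire joins two inputs, and every box is connected to an output. Concatenating paths gives
\begin{equation}\label{eq:kappa}
\kappa(L\circ X)=\kappa(X)\qquad\text{for tight }L.
\end{equation}

\begin{lemma}\label{lem:tight}
If $D$ is open, then $L_\rho$ and $R_\rho$ are tight.
\end{lemma}

\begin{proof}
Link the parts in $S$ through wires and unsplit boxes. If some linked class did not reach an output, removing it from $S$ would decrease $\cut(S)$, and strictly so because $D$ is open. Hence $L_\rho$ is open. A set $S'$ of boxes of $L_\rho$ is a set of parts of $D$, and it splits only boxes that $S$ splits. So $\cut(S')\geq\cut(S)$ implies $|\partial S'|\geq|\partial S|$. The case of $R_\rho$ is symmetric.
\end{proof}

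\subsection{Hilbert structure}
Let $\F_{a,t}$ be the Hilbert space with an orthogonal basis formed by the isomorphism classes of basic diagrams $X:t\to a$, with $\|X\|^2=|\mathrm{Aut}\,X|$. Let $\Pi$ be the orthogonal projection onto the closed span of the reduced diagrams; it acts only on labels. Let $\K_{a,t}$ be the closed span of the open reduced diagrams, and put $\K_a=\bigoplus_t\K_{a,t}$. Separating the components without inputs or outputs gives
\begin{equation}\label{eq:factor}
\Pi\F_{a,t}=\K_{a,t}\otimes\Pi\F_{0,0}.
\end{equation}

If no wire of $L$ joins two inputs, define the creation operator $\ell(L)X=L\circ X$. When $L$ is basic and tight, its boxes can be located in $L\circ X$ by following wires from the outputs, so $X$ can be recovered. Hence $\ell(L)$ is an isometry. It neither creates nor changes components without inputs or outputs.

\begin{definition}
For a basic diagram $D:a\to b$, define $\lambda(D):\Pi\F_{a,t}\to\Pi\F_{b,t}$ on vectors of finite degree by
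\begin{equation}\label{eq:lambda}
\lambda(D)=\Pi\sum_\rho\varepsilon_\rho\,\ell(L_\rho)\,\ell(R_\rho)^*,
\end{equation}
where $\rho$ runs over the resolutions of $D$. Extend this linearly in the label.
\end{definition}

We have $\lambda(D^*)=\lambda(D)^*$. If $D$ is open, Lemma \ref{lem:tight} shows that $\lambda(D)$ is bounded uniformly in $t$ and acts only on the first factor of \eqref{eq:factor}. We then regard it as an operator from $\K_a$ to $\K_b$.

A \emph{diagram polynomial} from $a$ to $b$ is a finite formal sum
\[
P=\sum_\nu A_\nu\otimes D_{\nu,1}\cdots D_{\nu,j_\nu},
\]
where the $D_{\nu,i}$ are composable open reduced diagrams and the $A_\nu$ are matrices of one fixed size. Replacing each $D$ by $\widehat D$ gives a random matrix $P_n$. Replacing each $D$ by $\lambda(D)$ gives a bounded operator $P_\infty$.

\subsection{Examples}
Take $k=r=1$. If $D$ is a single Haar box, then $\widehat D=U$, and $\lambda(D)$ acts on $\K_{1,1}$ by left multiplication of reduced words.

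The map $X\mapsto UXU$ is a diagram $2\to2$ with five resolutions, one of which splits both boxes. Apply \eqref{eq:lambda} to $U^*$, seen as a diagram $0\to2$. Two resolutions give zero, two give $U$, and the split one gives $-U$. The total is $U$, as it should be.

\subsection{Comments on earlier work}\label{sec:comments}
For ordinary polynomials in Gaussian or Haar matrices, convergence of norms is due to Haagerup--Thorbj\o rnsen \cite{HT} and Collins--Male \cite{CMa}. Tensor products of independent matrices and tensor representations of the unitary group are treated in \cite{BeC,BoC,CGV,MdlS}. For networks of identical or independent Gaussian tensors without conjugates, Hastings \cite{H17} obtained the limiting moments and a norm bound up to a factor $n^\epsilon$; see also \cite{FLN}. Xu, Fu, Qiao and Tao \cite{XFQT} proved convergence to the spectral edge for connected loopless networks of independent Gaussian tensors. Fukuda and Nechita \cite{FN} organized the outputs of powers of conjugate channels by the number of Bell pairs, for a class of deterministic inputs. Outliers produced by deterministic finite rank or trace class matrices are studied in \cite{CHS}.

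Several of our tools have precedents. Bounding a Gaussian matrix through its action on polynomials of low degree is the method of \cite{BKNPW}. Nearly orthogonal bases of tensor invariants appear in \cite{KMW}. Formula \eqref{eq:lambda} extends the Wick formula of free probability, in which a word is cut at every position. Proposition \ref{prop:AO} is an analogue of a theorem of Akemann and Ostrand \cite{AO}. Its proof averages over nested families of polynomial size, a device familiar from work on property A \cite{SW}, and counts sets with small boundary in the manner of \cite{FV}.

\section{Graphical expansion in large degree}\label{sec:expansion}

In this section the numbers of inputs and outputs are fixed. For operators on spaces graded by the degree, $A\approx B$ means the following: for every constant $C_0$, the restriction of $A-B$ to degrees at most $p=C_0\log^2n$ has norm $O(p^Cn^{-1/2})$ for some constant $C$.

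For reduced $X$ put $J_nX=n^{-e(X)/2}\wick X$. We regard $J_n$ as a map from the vectors of finite degree in $\Pi\F_{a,t}$ to random matrices, with the inner product $\E\Tr(A^*B)$.

\begin{theorem}\label{thm:expansion}
We have $J_n^*J_n\approx1$. For every fixed reduced diagram $D$, open or not, there are deterministic operators $M_n$, raising the degree by at most $\deg D$, such that
\[
\widehat D\,J_n=J_nM_n,\qquad M_n\approx\lambda(D).
\]
\end{theorem}

We first express Wick products in a form suited to \eqref{eq:wg}.

\subsection{Traceless tensors}
Let $\W$ be the direct sum, over all types, of the spaces in which the boxes take their values. The boxes together form one random vector $x\in\W$.

A diagram $X:t\to a$ with $q$ numbered boxes defines a tensor $\beta_X\in V^{\otimes(a+t)}\otimes\W^{\otimes q}$, namely its label times a normalized Bell state on each wire. Declare the numbered basic diagrams orthonormal. Lemma \ref{lem:gram} then gives $\beta^*\beta\approx1$. Let $\Sym$ denote averaging over the permutations of the $q$ positions. The map $X\mapsto\sqrt{q!}\,\Sym X$ embeds $\F_{a,t}$ isometrically in the space of numbered diagrams. Therefore
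\[
\iota X=\sqrt{q!}\,\Sym\beta_X\qquad\text{satisfies}\qquad\iota^*\iota\approx1 .
\]

Choose two positions, two conjugate Haar types at these positions, and two dual parts. Let $E$ be the orthogonal projection onto the tensors of these types in which the two parts are in the Bell state of $\C^N\otimes\C^N$. A tensor is \emph{traceless} if every such $E$ kills it. Let $\Pi_n$ be the orthogonal projection onto the traceless tensors. It commutes with $\Sym$.

On a numbered diagram with the chosen types, $E$ acts as follows. It projects the two square legs of the label onto their Bell state. For any two corresponding round legs $y,z$ not yet wired together, it replaces the wires $\{y,y'\},\{z,z'\}$ by $\{y,z\},\{y',z'\}$ and multiplies by $1/n$. We call this replacement a \emph{switch}.

For a symmetric tensor $f$ of degree $q$, let $f(x)$ be $q!^{-1/2}$ times the contraction of $f$ with $x^{\otimes q}$, the Gaussian factors being Wick ordered. If $f$ is traceless, then in any expectation involving $f(x)$ we may omit the pairings that match two parts of $f$. For Haar parts this is tracelessness, and for Gaussian parts it is the usual property of Wick ordering.

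\begin{lemma}\label{lem:traceless}
\leavevmode
\begin{enumerate}
\item $\Pi_n\iota\approx\iota\Pi$.
\item Let $D$ be fixed and reduced. For large $n$, $\Pi_n\beta_D-\beta_D$ is a fixed finite sum of terms $\theta(n)n^{-s}\beta_{D'}$. Here $\theta$ is rational and bounded at infinity, and the wiring of $D'$ arises from that of $D$ by $s\geq1$ switches. Moreover, $D'$ has a cancelling pair containing a wire made by the last switch.
\item Every diagram $D$ satisfies $\wick D=n^{e(D)/2}(\Pi_n\iota D)(x)$. The difference $D(n)-\wick{\Pi D}$ is a linear combination of values of diagrams of smaller degree. For fixed $D$ and large $n$, the coefficients are rational in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\N$ be the span of the numbered diagrams with a cancelling pair. The projections $E$ preserve the range of $\beta$, and their images of this range together span $\beta(\N)$. So on the range of $\beta$, the map $\Pi_n$ is the projection onto the orthogonal complement of $\beta(\N)$. Since $\N^\perp$ is the span of the reduced diagrams and $\beta^*\beta\approx1$, we get (1).

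For (2), let $K=\sum E$ act on the numbered diagrams of degree $\deg D$. Its matrix is polynomial in $1/n$, and its range lies in $\N$. Its constant term is a sum of orthogonal projections whose ranges span $\N$, and is therefore invertible on $\N$. If $\chi_n$ is the characteristic polynomial of $K|_{\N}$, it follows that $\Pi_n=\chi_n(K)/\chi_n(0)$. This polynomial in $K$ has constant term $1$ and bounded rational coefficients.

Expand it into words in the projections $E$. A nonempty word that performs no switch kills $D$, since $D$ is reduced. In any other word, the last projection that performs a switch creates a cancelling pair. The later projections act only on the labels of joined pairs, which are equal to this pair or disjoint from it. The cancelling pair thus survives, which proves (2).

For (3), a traceless $f(x)$ is orthogonal to all polynomials of smaller degree, because every pairing with such a polynomial matches two parts of $f$. On the other hand, $(1-\Pi)D\in\N$, and $1-\Pi_n$ maps the range of $\beta$ into $\beta(\N)$. Cancelling pairs and Gaussian Wick corrections both yield diagrams of smaller degree. This proves the formula and the claim on the difference. Rationality follows from (2).
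\end{proof}

By (3) and induction, the values of the diagrams of degree at most $q$ span the same space as the Wick products of the reduced diagrams of degree at most $q$.

\subsection{Proof of Theorem \ref{thm:expansion}}
It suffices to prove
\begin{equation}\label{eq:form}
J_n^*\widehat DJ_n\approx\lambda(D).
\end{equation}
Indeed, the case $D=\id$ gives $J_n^*J_n\approx1$. By the preceding remark, $\widehat DJ_nX$ lies in the range of $J_n$, in degrees at most $\deg X+\deg D$. Hence $M_n=(J_n^*J_n)^{-1}J_n^*\widehat DJ_n$ in the degrees under consideration.

Write $d=\deg D$ and $\kappa=\kappa(D)$. Let $f,g$ be traceless symmetric unit tensors of degrees $q,q'\leq p$. We expand
\[
\E\Tr\big(f(x)^*\,\widehat D\,g(x)\big)
\]
by \eqref{eq:wg}. The coefficient tensor of $\widehat D$ is $n^{\kappa/2}\Pi_n\beta_D$, which is traceless. So we keep only the pairings that match no two parts of the same factor. This restricted sum is linear in the middle tensor. By Lemma \ref{lem:traceless}(2), it is enough to study it with $\Pi_n\beta_D$ replaced by $\beta_{D'}$, where $D'$ is $D$ or one of the correction diagrams.

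\subsubsection*{Patterns}
A \emph{spectator} is a pair formed by a box of $f$ and a box of $g$ whose parts are all matched to each other. Deleting the $u$ spectators leaves a \emph{pattern}. This is a pairing of the boxes of $D'$, of $j=q-u$ ordered boxes of $f$ and of $j'=q'-u$ ordered boxes of $g$, with specified types.

There are $\binom qj\binom{q'}{j'}u!$ ways to place the spectators. By the symmetry of $f$ and $g$, a pattern therefore contributes
\begin{equation}\label{eq:pattern}
\frac{\sqrt{q!\,q'!}}{u!\,j!\,j'!}\,\langle f,(Y\otimes w)g\rangle .
\end{equation}
Here $Y$ is the contraction of $n^{\kappa/2}\beta_{D'}$ prescribed by the pattern. The operator $w$ is diagonal on $\W^{\otimes u}$, and multiplies by the weight $w(\pi)$ corresponding to the types of the spectators.

The prefactor in \eqref{eq:pattern} is at most $p^{(j+j')/2}$. Let $S$ be the set of parts of $D'$ matched with parts of $f$. In $Y$, a wire of $\partial S$ gives $n^{-1/2}$ times an identity map. Any other wire gives a unit vector or covector, and a direct match between $f$ and $g$ gives an identity map. Hence
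\[
\|Y\|=O\big(n^{(\kappa-|\partial S|)/2}\big).
\]

Let $h=\sum(i-1)$, summed over the cycles of the pattern, where $2i$ is the number of boxes in the cycle. Theorem \ref{thm:CM} gives $\|w\|=O(4^h\prod N^{1-i})$. Every Gaussian pair and every cycle with $i=1$ in the pattern contains a box of $D'$, so $j+j'\leq d+4h$. Since also $j+j'\leq2p$, there are at most $p^{C(1+h)}$ patterns with a given $h$. The patterns with $h>\kappa$ thus contribute at most
\[
\sum_{h>\kappa}p^{C'(1+h)}n^{\kappa/2-h},
\]
which is negligible. Only boundedly many patterns remain.

\subsubsection*{The size of a pattern}
No two boxes of $D'$ are adjacent in a cycle. A cycle of $2i$ boxes therefore contains at most $i$ boxes split by $S$, and it contains none if $i=1$. So it contains at most $2(i-1)$ split boxes. Equality holds only if $i=1$, or if $i=2$ and the cycle contains two split boxes. Consequently, \eqref{eq:pattern} is
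\begin{equation}\label{eq:size}
O\big(p^Cn^{(\kappa-\cut_{D'}(S))/2}\big),
\end{equation}
with an extra factor $n^{-1/2}$ unless all cycles are of these two kinds.

\subsubsection*{The correction diagrams}
Suppose that $D'$ arises by $s\geq1$ switches, and consider its distinguished cancelling pair. If both its parts are matched with $f$, or both with $g$, then \eqref{eq:pattern} vanishes by tracelessness. Otherwise the last switch has made a wire of $\partial S$. That switch lowers $|\partial S|$ by at most $1$, and each earlier switch lowers it by at most $2$. Thus
\[
\cut_{D'}(S)\geq\cut_D(S)-2s+1\geq\kappa-2s+1 .
\]
After multiplication by $\theta(n)n^{-s}$, the bound \eqref{eq:size} is negligible.

\subsubsection*{The main term}
We are left with $D'=D$, with $\cut(S)=\kappa$, and with cycles of the two kinds above. We expand $D$ into basic diagrams. In a cycle of the second kind, the two split boxes have the same type. One box of $f$ is matched with the row of the first and the column of the second, and one box of $g$ is matched with their other two parts. The surviving patterns are therefore exactly the resolutions of $D$, each counted $j!\,j'!$ times.

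For a diagram $L$ with $c$ inputs and $j$ boxes, let $b_L:V^{\otimes c}\to V^{\otimes b}\otimes\W^{\otimes j}$ be the map given by $n^{c/2}\beta_L$. Define $A_L$ in degree $u$ by
\[
A_L=\sqrt{(u+j)!/u!}\;\Sym(b_L\otimes1).
\]
For a resolution $\rho$ we have $Y=n^{(\kappa-|\partial S|)/2}b_{L_\rho}b_{R_\rho}^*$. The scalar in front has one factor $n^r$ for each pair of split boxes. The weight $w$ has one factor $-1/(kn^r)$ for each such pair, up to a relative error $O(p^{7/2}n^{-2})$. Summing \eqref{eq:pattern} over the patterns and over the degrees, we obtain
\[
J_n^*\widehat DJ_n\approx\Pi\,\iota^*\Pi_n\Big(\sum_\rho\varepsilon_\rho A_{L_\rho}A_{R_\rho}^*\Big)\Pi_n\iota .
\]
The definitions give $A_L\iota=\iota\,\ell(L)$ when no wire of $L$ joins two inputs. Moreover $A_R^*$ preserves the range of $\iota$, since contracting diagrams produces diagrams. Hence
\[
A_R^*\iota=\iota\,(\iota^*\iota)^{-1}\ell(R)^*\iota^*\iota\approx\iota\,\ell(R)^* .
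\]
All these operators have norm $O(p^C)$ in degrees at most $p$. Lemma \ref{lem:traceless}(1) now yields \eqref{eq:form}. \qed

\section{Convergence of norms}\label{sec:norms}

\subsection{Diagram polynomials}

\begin{theorem}\label{thm:strong}
Almost surely, $\|P_n\|\to\|P_\infty\|$ for all diagram polynomials $P$. On the same event,
\begin{equation}\label{eq:states}
\Tr\big((J_nX)^*P_n\,J_nY\big)\to\langle X,P_\infty Y\rangle
\end{equation}
whenever $X,Y$ are finite combinations, with vector coefficients, of open reduced diagrams with the same number of inputs.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Passing to $P^*P$, we may assume that $P_n$ is self-adjoint on $\C^m\otimes V^{\otimes a}$. By Theorem \ref{thm:expansion}, $P_nJ_n=J_nM_n$ on $\C^m\otimes\Pi\F_{a,a}$. Here $M_n$ raises the degree by a bounded amount, and $M_n\approx P_\infty\otimes1$ with respect to \eqref{eq:factor}.

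Let $\Lambda$ be the norm of $P_\infty$ on $\C^m\otimes\K_{a,a}$, and let $q=\lceil\log^2n\rceil$. Since $J_n\id$ is $n^{-a/2}$ times the identity matrix, for large $n$ we have
\begin{equation}\label{eq:moment}
\E\Tr P_n^{2q}=n^a\sum_{i=1}^m\big\|J_nM_n^q(e_i\otimes\id)\big\|^2\leq2mn^a\big(\Lambda+o(1)\big)^{2q}.
\end{equation}
Markov's inequality and the Borel--Cantelli lemma give $\limsup\|P_n\|\leq\Lambda\leq\|P_\infty\|$ almost surely.
\end{proof}

\begin{proof}[Proof of the lower bound]
Turn the $t$ inputs of $X$ and $Y$ into outputs, which gives $X'$ and $Y'$. An open diagram without inputs has $\kappa=0$ and a single resolution, consisting of all its boxes. Also, $D\otimes\id_t$ has the same resolutions as $D$.

Consider the scalar diagram polynomial $F=X'^*(P\otimes\id_t)Y'$ from $0$ to $0$. By these remarks, $F_n$ is the left side of \eqref{eq:states}, and $F_\infty$ acts on $\K_{0,0}=\C$ as the right side. The bound by $\Lambda$, applied to $F-\langle X,P_\infty Y\rangle$, proves \eqref{eq:states}.

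Applying \eqref{eq:states} to $P^*P$ and to the identity gives $\liminf\|P_n\|\geq\|P_\infty Y\|/\|Y\|$. Taking the supremum over $t$ and $Y$ proves the lower bound.

Finally, fix a basis of reduced labels for each wiring. There are countably many $P,X,Y$ with rational complex coefficients in these bases. All monomials have bounded norms on the resulting event of probability one, so the statements extend to arbitrary coefficients.
\end{proof}

\subsection{Arbitrary diagrams}
A diagram such as $\Tr U$ has a random limit, and in a linear combination the apparent leading terms may cancel. The next theorem allows for both effects.

\begin{theorem}\label{thm:all}
Let $Z_n$ be a fixed finite combination of values of diagrams $a\to b$, whose coefficients are matrices of fixed size with entries rational in $\sqrt n$. Then either $Z_n=0$ for all large $n$, or there are
\begin{itemize}
\item an exponent $\alpha\in\frac12\mathbb Z$,
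\item random vectors $\xi_n\in\R^l$ converging in distribution to a standard Gaussian vector $\xi$,
\item a diagram polynomial $P(y)=\sum_\nu A_\nu(y)\otimes D_\nu$ depending polynomially on $y\in\R^l$,
\end{itemize}
such that, almost surely, $\|n^{-\alpha}Z_n-P_n(\xi_n)\|\to0$ and $P_\infty(\xi)\neq0$. In particular, $n^{-\alpha}\|Z_n\|$ converges in distribution to $\|P_\infty(\xi)\|\in(0,\infty)$.

If $\|Z_n\|$ is bounded by a constant, then $\|Z_n-P_n\|\to0$ almost surely for a deterministic diagram polynomial $P$, possibly zero.
\end{theorem}

The limit is nonzero because of the following lemma.

\begin{lemma}\label{lem:independent}
If $D_\nu:a\to b$ are finitely many nonzero open reduced diagrams with distinct wirings, then the operators $\lambda(D_\nu)$ are linearly independent.
\end{lemma}

\begin{proof}
Absorbing the coefficients into the labels, it suffices to show that $\sum_\nu\lambda(D_\nu)\neq0$. Among the $D_\nu$ of least degree, choose $D$ with the largest value of $\kappa$. Cutting along a minimal set of boxes gives $D=\sum_iL_i\circ R_i^*$, where $L_i,R_i$ are open and reduced, with $\kappa(D)$ inputs.

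Up to terms of smaller degree, $\sum_iJ_nL_i(J_nR_i)^*$ equals $n^{-\kappa(D)/2}J_nD$. These terms are orthogonal to every $\widehat D_\nu$. Therefore
\[
\sum_i\langle J_nL_i,\widehat D_\nu J_nR_i\rangle=n^{(\kappa(D_\nu)-\kappa(D))/2}\langle J_nD,J_nD_\nu\rangle .
\]
The right side vanishes if $\deg D_\nu>\deg D$. Otherwise the exponent is nonpositive, and the right side tends to $\langle D,D_\nu\rangle$. By \eqref{eq:form}, we get $\sum_{i,\nu}\langle L_i,\lambda(D_\nu)R_i\rangle=\|D\|^2\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The space $\Pi\F_{0,0}$ is the symmetric Fock space over the span of the connected reduced diagrams $0\to0$ of positive degree. For such a diagram $C$, the operator $\ell(C)$ is the usual bosonic creation operator, and $\lambda(C)=\ell(C)+\ell(C^*)^*$.

Choose, degree by degree, an orthonormal basis of this span with $C_i=C_i^*$. By Theorem \ref{thm:expansion}, the joint moments of the real variables $\xi_{n,i}=J_nC_i$ converge to the vacuum moments of the operators $\ell(C_i)+\ell(C_i)^*$. These are the moments of independent standard Gaussian variables.

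A reduced diagram is a sum of disjoint unions of one open reduced diagram and of connected reduced diagrams $0\to0$. By Lemma \ref{lem:traceless}(3), the product of their Wick products differs from the value of the union by diagrams of smaller degree. Induction on the degree gives, for large $n$,
\[
Z_n=\sum_\nu B_\nu(\sqrt n,\xi_n)\otimes\widehat D_\nu .
\]
Here the $D_\nu$ are linearly independent open reduced diagrams, and $\xi_n$ has finitely many coordinates. Each $B_\nu$ is a matrix polynomial in $\xi_n$ with coefficients rational in $\sqrt n$.

If all these coefficients vanish, then $Z_n=0$. Otherwise let $n^\alpha$ be their largest order, so that $n^{-\alpha}B_\nu=A_\nu+O(n^{-1/2})$ coefficientwise, with some $A_\nu\neq0$. All moments of $\xi_n$ are bounded, so $|\xi_n|=O(n^\epsilon)$ almost surely for every $\epsilon>0$. Together with Theorem \ref{thm:strong}, this proves the approximation.

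By Lemma \ref{lem:independent}, $P_\infty(y)$ vanishes only where all the $A_\nu(y)$ vanish, which is a null set. By equicontinuity, $\|P_n(y)\|\to\|P_\infty(y)\|$ locally uniformly in $y$, almost surely. The convergence in distribution follows.

If $\|Z_n\|$ is bounded, then $\alpha\leq0$. When $\alpha<0$ we take $P=0$. When $\alpha=0$ the polynomial $P_\infty(y)$ is bounded, hence constant. Then the $A_\nu$ are constant by Lemma \ref{lem:independent}.
\end{proof}

\section{The Bell state phenomenon for general diagrams}\label{sec:bell}

\subsection{Layers}
Let $P=P^*$ be a diagram polynomial from $a$ to $a$, with $m\times m$ coefficients. For $0\leq c\leq a$, let $\K_a^{(c)}\subseteq\K_a$ be spanned by the diagrams with $\kappa=c$. By \eqref{eq:kappa}, $P_\infty$ preserves $\C^m\otimes\K_a^{(c)}$. Let $\Sigma_c$ be its spectrum on this subspace, and put $\Sigma_{>c}=\bigcup_{c'>c}\Sigma_{c'}$. We call $\Sigma_c\setminus\Sigma_{>c}$ the \emph{layer} $c$. The layers partition the spectrum of $P_\infty$.

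A tight diagram with $c$ inputs is \emph{primitive} if $|\partial S|>c$ for every proper subset $S$ of its boxes. Let $\mathcal P_c$ be an orthonormal basis, chosen wiring by wiring, of the span of the reduced primitive diagrams $c\to a$. Define a positive measure on $\R\setminus\Sigma_{>c}$ by
\begin{equation}\label{eq:mu}
\int f\,d\mu_c=\frac1{c!}\sum_{L\in\mathcal P_c}\sum_{i=1}^m\big\langle e_i\otimes L,\,f(P_\infty)\,e_i\otimes L\big\rangle .
\end{equation}

\begin{theorem}\label{thm:layers}
The measure $\mu_c$ is finite on compact subsets of $\R\setminus\Sigma_{>c}$, and its support is the layer $c$. Almost surely, the following holds for every sequence of self-adjoint matrices $Z_n$ with $\|Z_n-P_n\|\to0$.
\begin{itemize}
\item The spectrum of $Z_n$ converges to that of $P_\infty$ in the Hausdorff distance.
\item For $0\leq c\leq a$ and every continuous $f$ with compact support in $\R\setminus\Sigma_{>c}$,
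\[
n^{-c}\Tr f(Z_n)\longrightarrow\int f\,d\mu_c .
\]
\end{itemize}
\end{theorem}

By Theorem \ref{thm:all}, this applies to every uniformly bounded self-adjoint combination of diagrams. It also applies to $n^{-\alpha}Z_n$ whenever $Z_n$ is self-adjoint and $P(y)$ is constant. In both cases one may replace $P$ by $(P+P^*)/2$.

For $c=a$ the primitive diagrams are the permutations of the wires, and $\mu_a$ is the bulk distribution, with total mass $m$. For $c=0$, formula \eqref{eq:mu} is the trace on $\C^m\otimes\K_{a,0}$. Layer $0$ thus consists of isolated eigenvalues, with finite multiplicities that can be read off this space.

Norm convergence alone does not count eigenvalues. We must also show that an operator which vanishes on the diagrams with $\kappa>c$ approximately factors through $c$ wires. The difficulty is that a small cut may lie arbitrarily far from the outputs.

\subsection{Small cuts}
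A set $S$ of boxes of an open wiring $X$, together with an ordering of $\partial S$, gives a factorization $X=H_S\circ T_S$. The \emph{head} $H_S$ contains the boxes of $S$ and has $|\partial S|$ inputs. The \emph{tail} $T_S$ contains the other boxes. Both are open.

We call $S$ \emph{tight} if $H_S$ is tight, that is, if $|\partial S|\leq|\partial S'|$ for all $S'\subseteq S$. Let $S_j(X)$ be the union of the tight sets with at most $j$ boxes. Let $\Delta$ be the largest number of round legs of a box.

\begin{lemma}\label{lem:sets}
Let $X$ be an open wiring with $a$ outputs.
\begin{enumerate}
\item A union of tight sets is tight.
\item There are at most $(a+\Delta j+1)^a$ tight sets with at most $j$ boxes.
\item Let $L$ be tight of degree $d$, with $a$ inputs, and write $L$ also for its set of boxes. Then $S$ is tight in $X$ if and only if $L\cup S$ is tight in $L\circ X$. Moreover,
\[
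S_j(L\circ X)\subseteq L\cup S_j(X)\subseteq S_{j+d}(L\circ X).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $A$ is tight, submodularity of cuts gives, for any $S'$,
\[
|\partial(S'\cup A)|\leq|\partial S'|+|\partial A|-|\partial(S'\cap A)|\leq|\partial S'| .
\]
Adding two tight sets in turn to a subset of their union proves (1).

For (2), a tight set satisfies $|\partial S|\leq|\partial\emptyset|\leq a$, and each of its boxes is connected to an output within the head. Explore the head from the outputs by a fixed rule. At most $a+\Delta j$ wires are met, and $S$ is determined by the times at which the wires of $\partial S$ are met.

For (3), the head of $L\cup S$ is $L\circ H_S$, so the equivalence follows from \eqref{eq:kappa}. This gives the second inclusion, and shows that $L$ is tight in $L\circ X$. If $S'$ is tight in $L\circ X$, then so is $L\cup S'$ by (1). Hence $S'\setminus L$ is tight in $X$, which gives the first inclusion.
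\end{proof}

Fix $c$. Let $Q_M$ be the projection of $\K_a$ onto the diagrams having a set $S$ of at most $M$ boxes with $|\partial S|\leq c$. From now on we omit the factor $\C^m$ from the notation.

\begin{proposition}\label{prop:AO}
Let $F$ be a norm limit of limit operators of diagram polynomials from $a$ to $a$. If $F$ vanishes on $\K_a^{(c')}$ for all $c'>c$, then $\|F(1-Q_M)\|\to0$ as $M\to\infty$.
\end{proposition}

\begin{proof}
The plan is to cut each diagram at a slowly varying distance from its outputs, and to let the operators act on the head only.

Let $q$ be a large integer. The \emph{level} of a tight set $S$ of $X$ is the least $i\in\{0,\dots,q\}$ such that
\[
S_{2q-i}(X)\subseteq S\subseteq S_{2q+i}(X).
\]
Put $\omega_X(S)=e^{-i/\sqrt q}$, and put $\omega_X(S)=0$ if $S$ is not tight or has no level. The set $S_{2q}(X)$ has level $0$, so $\|\omega_X\|_2\geq1$. By Lemma \ref{lem:sets}(2), the size of $S_{3q}(X)$ is at most a polynomial $M(q)$, independent of $X$. Applying the same bound again shows that the support of $\omega_X$ has polynomial size too.

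Fix a tight basic diagram $L$ of degree $d<q$. Every set in the support of $\omega_{L\circ X}$ contains $L$, and so has the form $L\cup S$. By Lemma \ref{lem:sets}(3), if one of $S$ and $L\cup S$ has level at most $q-d$, then both have levels, and these differ by at most $d$. Hence
\[
|\omega_{L\circ X}(L\cup S)-\omega_X(S)|\leq\big(e^{d/\sqrt q}-1\big)\omega_X(S)+e^{-(q-d)/\sqrt q}.
\]
Since the supports have polynomial size, the unit vectors $\bar\omega_X=\omega_X/\|\omega_X\|_2$ satisfy
\begin{equation}\label{eq:slow}
\epsilon_q:=\sup_X\big\|\bar\omega_{L\circ X}(L\cup\cdot)-\bar\omega_X\big\|_2\longrightarrow0\qquad(q\to\infty).
\end{equation}

For an open basic diagram $X$ with any number of outputs, define
\[
\Theta_qX=\sum_S\frac{\bar\omega_X(S)}{\sqrt{|\partial S|!}}\sum_{\text{orderings of }\partial S}H_S\otimes T_S .
\]
The pair $(H_S,T_S)$ determines $X$, $S$ and the ordering, so $\Theta_q$ is an isometry. A joined pair in a head or a tail is also joined in $X$. Thus $\Theta_q$ maps $\K_a$ into $\K_a\otimes\bigoplus_b\K_b$. We claim that, on reduced vectors,
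\begin{equation}\label{eq:intertwine}
\|\Theta_qG-(G\otimes1)\Theta_q\|\leq\epsilon_q\qquad\text{for }G=\ell(L)^*\text{ and }G=\Pi\ell(L).
\end{equation}
In both cases, different wirings have orthogonal images, so we may work with one wiring at a time.

Take $G=\ell(L)^*$, which preserves reduced vectors. If a wiring is not of the form $L\circ X$, then neither is any of its heads, and both terms vanish. On a wiring $L\circ X$, the two terms are the same sum over $S$, one with the weights $\bar\omega_X(S)$ and the other with the weights $\bar\omega_{L\circ X}(L\cup S)$. So \eqref{eq:slow} applies.

For $G=\Pi\ell(L)$ the same comparison works, provided that $\Pi$ acts within the heads. Since $X$ is reduced, $\Pi$ acts on $L\circ X$ only at the joined pairs that involve a box of $L$. Suppose that the other box $v$ of such a pair belongs to $X$. Then one part of $v$ is wired entirely to outputs of $X$, so $|\partial\{v\}|\leq|\partial\emptyset|$ and $\{v\}$ is tight. Thus $v$ belongs to $S_1(X)$ and to $S_{d+1}(L\circ X)$, hence to every head of nonzero weight. This proves \eqref{eq:intertwine}.

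By \eqref{eq:lambda}, the limit operator $F'$ of any diagram polynomial is a fixed polynomial in such operators $G$. Therefore $\|\Theta_qF'-(F'\otimes1)\Theta_q\|\to0$. If $X$ lies in the range of $1-Q_{M(q)}$, every head of nonzero weight has $\kappa(H_S)=|\partial S|>c$. Since the projections $Q_M$ increase, we conclude that
\[
\lim_{M\to\infty}\|F'(1-Q_M)\|\leq\Big\|F'\big|_{\bigoplus_{c'>c}\K_a^{(c')}}\Big\| .
\]
This inequality passes to norm limits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:layers}}
We work on the event of Theorem \ref{thm:strong}. By polynomial approximation, its conclusions remain true for products of diagram polynomials and continuous functions of $Z_n$. In particular $\|g(Z_n)\|\to\|g(P_\infty)\|$ for every continuous $g$, which is the Hausdorff convergence of the spectra.

\begin{proof}[Proof of the counting formula]
We first realize $Q_M$ as a limit of matrices of rank $O(n^c)$. A primitive diagram has a single resolution. Indeed, a minimal cut that splits a box can be shrunk to a minimal cut formed by a proper set of boxes. So $\lambda(L)=\Pi\ell(L)$ for primitive $L$. Consider the diagram polynomial
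\[
B=\sum_{c'\leq c}\ \sum_{L\in\mathcal P_{c'},\ \deg L\leq M}LL^* .
\]
For one primitive wiring, the sum of $\lambda(L)\lambda(L)^*$ over its basis of reduced labels is the projection onto the reduced diagrams that begin with this wiring. Hence $B_\infty$ multiplies each diagram by the number of primitive wirings, with at most $c$ inputs and at most $M$ boxes, with which it begins.

This number is a bounded integer. It is nonzero exactly on the range of $Q_M$, because a set that is minimal for inclusion among those with $|\partial S|\leq c$ has a primitive head. Choose a polynomial $\psi$ with $\psi(j)=1/j$ for the integers $1\leq j\leq\|B_\infty\|$, and put $Q_{M,n}=\psi(B_n)B_n$. The limit operator of $Q_{M,n}$ is $Q_M$, and $\rank Q_{M,n}=O_M(n^c)$.

Let $f$ be as in the theorem. Choose a continuous $g$ with compact support in $\R\setminus\Sigma_{>c}$ that equals $1$ on the support of $f$. By Proposition \ref{prop:AO}, there is $M_0$ with $\|g(P_\infty)(1-Q_{M_0})\|<1$. Then $\|g(Z_n)(1-Q_{M_0,n})\|<1$ for large $n$. So $Q_{M_0,n}$ is injective on the range of $f(Z_n)$, and
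\[
\rank f(Z_n)\leq C_fn^c .
\]
It follows that, for every $M$,
\begin{equation}\label{eq:trunc}
\limsup_n\,n^{-c}\big|\Tr f(Z_n)(1-Q_{M,n})\big|\leq C_f\|f(P_\infty)(1-Q_M)\| .
\end{equation}
The right side tends to $0$ as $M\to\infty$, again by Proposition \ref{prop:AO}.

Since $\widehat L=n^{\kappa(L)/2}J_nL$, cyclicity of the trace and \eqref{eq:states} give
\[
n^{-c}\Tr f(Z_n)Q_{M,n}\longrightarrow\sum_{L\in\mathcal P_c,\ \deg L\leq M}\langle L,f(P_\infty)\psi(B_\infty)L\rangle .
\]
Each $L$ in this sum begins with exactly $c!$ of the primitive wirings counted by $B_\infty$, namely those obtained by renumbering its own inputs. Hence $\psi(B_\infty)L=L/c!$, and the limit is a partial sum of \eqref{eq:mu}.

For $f\geq0$, these partial sums are bounded, by \eqref{eq:trunc} and the rank bound. So $\mu_c$ is finite on compact sets. Letting $M\to\infty$ proves the formula.
\end{proof}

\begin{proof}[Proof of the statement on the support]
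Since $\mathcal P_c\subseteq\K_a^{(c)}$, the support of $\mu_c$ lies in $\Sigma_c$. Conversely, let $f\geq0$ be as in the theorem and nonzero at some point of $\Sigma_c$. Then $\langle X,f(P_\infty)X\rangle>0$ for some open reduced diagram $X$ with $\kappa(X)=c$, carrying a vector coefficient. By \eqref{eq:states},
\[
\|\widehat X\|^2\,n^{-c}\Tr f(Z_n)\geq n^{-c}\Tr\big(\widehat X^*f(Z_n)\widehat X\big)\longrightarrow\langle X,f(P_\infty)X\rangle .
\]
The norms $\|\widehat X\|$ are bounded by Theorem \ref{thm:strong}. Thus $\int f\,d\mu_c>0$.
\end{proof}

\subsection{An intermediate layer}
Let $G$ be a Gaussian tensor with three legs, seen as a diagram $1\to2$, and let $U$ be a Haar unitary on $V$. Let $D:2\to2$ be given by $D_{ij,i'j'}=\sum_sG_{ii's}G_{jj's}$. Consider the $n^2\times n^2$ matrix
\[
P_n=\frac{D+D^*}{\sqrt{2n^3}}+\frac{G(U+U^*)G^*}{n^2}.
\]
The diagram $G$ is primitive, and $D$ has only its two trivial minimal cuts. So the first term has the limit operator $v+v^*$, where $v=(\ell(D)+\ell(D^*))/\sqrt2$ is an isometry with $v^*\ell(G)=0$. Since $\ell(G)^*$ vanishes on $\K_2^{(2)}$, we have $\Sigma_2=[-2,2]$.

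The subspace $\bigoplus_{j\geq0}v^j\ell(G)\K_1$ reduces $P_\infty$, and $P_\infty=v+v^*$ on its complement. On this subspace, $P_\infty$ is the Jacobi matrix with ones next to the diagonal and the limit operator of $U+U^*$ in its corner. The primitive part of the subspace is spanned by the vectors $v^jG$.

With a scalar $y$ in the corner, the Jacobi matrix has the single eigenvalue $y+1/y$ outside $[-2,2]$ if $|y|>1$, and none otherwise. Formula \eqref{eq:mu} therefore gives, for continuous $f$ compactly supported outside $[-2,2]$, almost surely,
\[
\frac1n\Tr f(P_n)\longrightarrow\int_{1<|y|<2}f\Big(y+\frac1y\Big)\frac{dy}{\pi\sqrt{4-y^2}} .
\]

\subsection{Conjugate channels and discussion}
In \cite{CN} the large eigenvalue is tied to the presence of a conjugate channel. A conservation law expresses this in general.

Give each round leg of each type a \emph{charge} in $[-1,1]$, so that the charges of every box sum to zero and conjugation reverses them. Give input $i$ a charge $\gamma_i\in[-1,1]$ and output $i$ the charge $-\gamma_i$. A diagram $a\to a$ is \emph{conservative} if every wire joins opposite charges.

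\begin{proposition}\label{prop:charge}
Let $P=\sum_\nu A_\nu\otimes D_\nu$ be self-adjoint, with all $D_\nu$ conservative. Then the layers $c<|\sum_i\gamma_i|$ are empty.
\end{proposition}

\begin{proof}
Put $\gamma=|\sum_i\gamma_i|$. In a conservative diagram, the total charge of $S\cup\{\text{outputs}\}$ is carried by the ends of the wires of $\partial S$. Hence $\kappa\geq\gamma$.

Compositions, switches, cancellations and Gaussian contractions all preserve conservativity. Let $h$ be a real polynomial and apply the proof of \eqref{eq:moment} to $h(P)$. By the proof of Lemma \ref{lem:traceless}(3) and the injectivity of $J_n$, all the vectors $M_n^j(e_i\otimes\id)$ are spanned by conservative diagrams. We may therefore replace $\Lambda$ by the norm on the diagrams with $\kappa\geq\gamma$. Together with Theorem \ref{thm:strong}, this gives
\[
\|h(P_\infty)\|\leq\max\Big\{|h(y)|:y\in\bigcup_{c\geq\gamma}\Sigma_c\Big\}.
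\]
As $h$ is arbitrary, this union is the whole spectrum.
\end{proof}

Let $\Phi:M_n(\C)\to M_k(\C)$ be the random channel $\Phi(\rho)=\Tr_V[U(e_1e_1^*\otimes\rho)U^*]$, where $k$ is fixed and $U$ is Haar on $\C^k\otimes V$. It is the complementary channel of the one in \cite{CN}. The statistics of an output observable $A$, over all inputs, are governed by its image under the adjoint channel.

\begin{corollary}
Fix $i,j\geq0$ and a self-adjoint $A\in M_k(\C)^{\otimes(i+j)}$. Then Theorem \ref{thm:layers} applies to
\[
Z_n=\big(\Phi^{\otimes i}\otimes\overline\Phi^{\,\otimes j}\big)^*(A),
\]
and the only layers that can be nonempty are $c=i+j-2s$ with $0\leq s\leq\min(i,j)$.
\end{corollary}

\begin{proof}
Since $\|Z_n\|\leq\|A\|$, Theorem \ref{thm:all} provides a deterministic $P$. Give the row of $U$ the charge $1$ and its column the charge $-1$. Then $Z_n$ is conservative, with input charges $1$ for the copies of $\Phi$ and $-1$ for the copies of $\overline\Phi$. The operations that produce $P$ preserve this property, so Proposition \ref{prop:charge} excludes $c<|i-j|$. Every box has two round legs, so every cut has the parity of $i+j$.
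\end{proof}

Thus the possible orders $n^{i+j-2s}$ for the number of eigenvalues near a point are the ranks of products of $s$ Bell projections between conjugate copies. For $i=j=1$, the Bell input studied in \cite{CN} is the simplest vector of $\K_{2,0}$, a single wire joining the two outputs.

The results have three limitations. The diagrams do not grow with $n$. Deterministic boxes on round legs are not allowed. Finally, $\mu_c$ gives no information on the eigenvalues at distance $o(1)$ from a higher layer.

\end{document}
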